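\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\rmd}{\textnormal{d}}
\newcommand{\rme}{\textnormal{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Firing statistics of networks with delayed feedback.
A nine-neuron net with power-law memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delayed feedback is known to make the inter-spike intervals (ISIs) of a neuron
non-Markovian. The recordings which motivated that result show something else as
well: the Fano factor of the spike count grows as a power of the counting time.
We prove that delay lines can produce such growth with no slow process in the
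neurons or in the input.

We construct a net of nine resetting neurons joined by reliable single-impulse
lines with fixed delays. One neuron receives a Poisson stream of intensity
$\lambda$. In the stationary regime reached from a specified initial state, another
neuron has bounded ISIs and Fano factor $F(T)\sim CT^{\alpha}$, where
$\alpha=2/(1+\rme^{\lambda\delta})$ and $\delta$ is the difference of two delays.
This holds on an open set of delays, and one fixed net attains every
$\alpha\in\,]0;1[$ as $\lambda$ varies.

We also prove an opposite statement for arbitrary finite wiring. Suppose that every
neuron has its own Poisson input, that the delays satisfy an explicit non-resonance
condition, and that no neuron of threshold one excites itself directly. Then the
network forgets its initial state exponentially fast, and all Fano factors are bounded.
\end{abstract}

\end{frontmatter}

\section{Introduction}
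\label{intro}

A spiking network keeps information about its past in two places: in the
excitation of its neurons and in the impulses travelling along its axons. If each
firing resets the neuron, the first store is short-lived. Kravchuk and Vidybida
\cite{KV} showed that the second one leaves a trace in the firing statistics. They
proved that the inter-spike intervals (ISIs) of a Poisson-driven binding neuron with
one delayed inhibitory feedback line form no Markov chain of finite order. The same
holds for excitatory feedback \cite{KVexc}, and both results have been extended to
wide classes of neuronal models \cite{Vexc,Vinh}.

The purpose of these studies was to find a source of the memory seen in recorded
spike trains. In the auditory nerve \cite{Lowen} and in the visual pathway
\cite{LowenVis}, this memory is very long. The variance-to-mean ratio of the spike
count, called the Fano factor, grows as a power of the counting time, and the growth
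disappears when the ISIs are shuffled. The theorems of \cite{KV,KVexc,Vexc,Vinh} do not
reach this effect. They locate singularities of the ISI densities on the event that
many spikes fall within one delay, and they give no lower bound on correlations over
long times.

Can delay lines alone produce a power law? Existing models usually put the long time
scales in from the start, as long-range dependent input \cite{Jackson}, fractional
noise \cite{Richard}, or a slowly diffusing threshold \cite{Davidsen}. Power laws have
also been observed in simulations of large networks \cite{Usher}. For finite networks,
rigorous results tend to point the other way. For instance, exponential ergodicity is
proved in \cite{Borovkov} for a class of networks with bounded memory whose neurons
fire with a stochastic intensity.

In this paper we answer the question affirmatively, with the neurons and lines of
\cite{KV}. We construct a net of nine neurons, one of them driven by a Poisson stream,
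and find the exponent of its Fano factor exactly. The net starts from a specified
state, and its lines neither fail nor jitter. No equality between its parameters is
needed. To our knowledge, this is the first proof of long-range dependence in a finite
Poisson-driven network of resetting neurons with bounded delays. We then show that the
neurons without noise are essential. If every neuron has a Poisson input, any finite
network forgets its past exponentially fast, provided that its delays are non-resonant
and no neuron of threshold one has an excitatory autapse.

The closest mechanism known to us comes from the verification of timed systems.
Br\'azdil, Kr\v{c}\'al, K\v{r}et\'{\i}nsk\'y and \v{R}eh\'ak \cite{Brazdil} observed
that two clocks with exactly equal periods can store the record value of a random
sequence, so that long-run frequencies fail to exist. We use this idea of storing a
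record in a phase difference. What we add is a way to store and detect records which
survives independent changes of all delays, and a joint reset of two records which
gives a stationary process with a tunable exponent. The plan of our forgetting proof,
first separating the event times and then finding a minorization, also has a
counterpart in \cite{Brazdil}, for systems with at most one self-restarting clock.

\section{The object under consideration}

\subsection{Neuron model}
\label{sec:neuron}

A neuron is a deterministic time-invariant unit which receives excitatory and
inhibitory impulses. It has a threshold $N_0\ge1$ and an integration time $\tau>0$.
We use only two properties.
\begin{itemize}
\item[(A1)] The neuron can fire only on receiving an excitatory impulse. A firing, or an
inhibitory impulse, puts it in the resting state, where it stays until the next
excitatory impulse.
\item[(A2)] Starting from rest, fewer than $N_0$ excitatory impulses cause no firing.
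Starting from any state, $N_0$ excitatory impulses within time $\tau$, with no
inhibitory impulse among them, cause at least one firing.
\end{itemize}
The binding neuron with fast inhibition \cite{KV} has these properties. So do the
perfect and the leaky integrator with the same inhibition, if the firing level lies
strictly between $N_0-1$ and $N_0$ impulse heights and the leak during time $\tau$ is
small enough.

\subsection{Line action}
\label{sec:line}

A line $e$ leads from a source neuron to a target neuron. It is excitatory or
inhibitory and has a fixed delay $\Delta_e>0$. As in \cite{KV}, it holds at most one
impulse. A spike of the source enters the line if the line is empty, and is released
to the target $\Delta_e$ later. A spike which finds the line busy does not enter it.
The time remaining until the release is the \emph{time to live}. Parallel lines are
allowed, and so are autapses, that is, lines from a neuron to itself.

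When events coincide, the lines are emptied first, and their impulses are then
delivered one by one in a fixed order. Thus an autapse whose impulse fires the neuron
is refilled at once, as in \cite{Vexc}.

The state of a network consists of the states of its neurons and lines. Under
independent excitatory Poisson inputs, it is a Markov process.

\subsection{The ring net}
\label{sec:net}

The \emph{ring net} has five neurons $S,K,R,H_1,H_2$ of threshold 1, and four neurons
$V,W,G,Z$ of threshold 2 with $\tau\ge301$. The unit of time is arbitrary. The only
external input is a Poisson stream of intensity $\lambda$ applied to $S$. The 60 lines
are listed in Table~\ref{tab}, where
$$
p_1=30,\qquad p_2=130,\qquad p_3=230.
$$
Impulses delivered by the lines from $K$ are called \emph{ticks}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Lines & Excitatory, delays & Inhibitory, delays\\
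\hline
$S\to V$ & 155 & \\
$V\to W$ & 10, 40 & \\
$W\to G$ & 5 & \\
$G\to G$ & 15 & \\
$G\to H_1\to H_2\to G$ & 95 each & \\
$H_1\to K$ & 260 & \\
$G\to Z$ & & 5\\
$V\to Z$ & & 30\\
$Z\to G$ & & 50, 150\\
$Z\to R$ & 125 & \\
$R\to G$ & & 125\\
\hline
$K\to V$ & 141 & 140\\
$K\to W$, $j=1,2$ & $p_j+\{4,5,6\}$ & $p_j+\{-15,3,11,35,60\}$\\
$K\to W$ & & $p_3+\{-15,3,11,35,60\}$\\
$K\to G$, $j=1,2$ & $p_j+\{-15,2,25\}$ & $p_j+\{-20,5,20\}$\\
$K\to G$ & $p_3+\{-5,10,25\}$ & $p_3+\{-20,5,20\}$\\
$K\to Z$, $j=1,2$ & $p_j+\{25,40\}$ & \\
\hline
\end{tabular}
\caption{Nominal delays of the ring net. Each value stands for a separate line.}
\label{tab}
\end{table}

The delays are called \emph{admissible} if each differs from its nominal value by less
than $0.01$. We denote by $d\approx155$ the delay of $S\to V$, by $\delta\approx30$ the
difference between the two delays from $V$ to $W$, and by $L\approx300$ the total
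delay of the ring $G\to G\to H_1\to H_2\to G$.

At time 0 all neurons are at rest, and $K$ has just filled its outgoing lines. The
lines $H_2\to G$, $H_1\to H_2$ and $G\to H_1$ hold impulses, which we call
\emph{tokens} 1, 2 and 3. For $j=1,2$, token $j$ is placed so as to reach $G$ together
with the tick $p_j+2$. Token 3 is placed so as to reach $H_1$ at time
$L-\Delta_{H_1K}$. The nominal times to live are thus 32, 37 and 40. All other lines
are empty.

\section{Statement of the problem}
\label{sec:problem}

For a stationary spike train, let $\cN(T)$ be the number of spikes in $]0;T]$. The
Fano factor is $F(T)=\Var\cN(T)/\E\cN(T)$. Let $t_1,t_2,\ldots$ be the corresponding
stationary sequence of ISIs, and let $\rho_k$ be the correlation coefficient of $t_1$
and $t_{k+1}$. The \emph{shuffled train} is the stationary renewal train with the same
single-ISI distribution. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$
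eventually stays between two positive constants.

\begin{definition}
\label{def}
Observe a spike train onward from a moment chosen uniformly in $[0;t]$. If its law
converges in total variation as $t\to\infty$, the limit is called the stationary
regime of the train.
\end{definition}

We prove the following two theorems.

\begin{theorem}
\label{theo1}
Consider the ring net with any admissible delays and any $\lambda>0$, started as in
Section~\ref{sec:net}. Put
\begin{equation}
\label{alpha}
\alpha=\frac{2}{1+\rme^{\lambda\delta}}.
\end{equation}
The spike trains of $G$ and $Z$ have a stationary regime, in which
\begin{equation}
\label{fano}
F_G(T)\sim C_G\,T^{\alpha},\qquad F_Z(T)\sim C_Z\,T^{\alpha},\qquad T\to\infty,
\end{equation}
with $C_G,C_Z>0$. All ISIs of $G$ lie in $[12;88]$, so its shuffled train has a bounded
Fano factor. The serial correlations of these ISIs satisfy
\begin{equation}
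\label{serial}
\sum_{k=1}^{n}\Big(1-\frac kn\Big)\rho_k\asymp n^{\alpha}.
\end{equation}
\end{theorem}

As $\lambda$ runs over $]0;\infty[$, the exponent (\ref{alpha}) runs over $]0;1[$.
Equivalently, the Hurst index $(1+\alpha)/2$ takes every value between $1/2$ and 1.

\begin{theorem}
\label{theo2}
Consider any finite network of neurons satisfying (A1) and (A2), with $M\ge1$ lines as in
Section~\ref{sec:line}. Assume that
\begin{itemize}
\item[(a)] each neuron $i$ receives its own independent Poisson stream of intensity $\lambda_i>0$;
\item[(b)] no neuron of threshold 1 has an excitatory autapse;
\item[(c)] $k\Delta_e\ne l\Delta_f$ for all lines $e\ne f$ and all integers $1\le k<M$, $l\ge1$.
\end{itemize}
Then the network has a unique stationary distribution. There are $C,\beta>0$ such that,
for every initial state, the law of the state at time $t$ is within $C\rme^{-\beta t}$
of this distribution in total variation. The stationary Fano factor of each neuron is
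bounded for $T\ge1$.
\end{theorem}

Condition (c) holds on an open set of delays of full measure. The ring net satisfies
(b), and it satisfies (c) for almost all admissible delays. For these delays, (a) is
the only assumption of Theorem~\ref{theo2} that it violates.

\section{Main calculations}
\label{sec:main}

\subsection{Proof outline}
\label{sec:outline}

The three tokens travel along the same lines. Their periods are therefore exactly
equal, whatever the delays are. Token 3 drives the clock $K$. Tokens 1 and 2 each store
a real number in their phase. The neurons $V$ and $W$ occasionally pass an input
impulse to $G$. If it comes ahead of the token, it takes the token's place. Each token
thus keeps a running minimum, which becomes ever harder to improve. The autapse of $G$
detects an improvement, however small, and $Z$ may respond by resetting both tokens.

To state this exactly, call $[nL;(n+1)L[$ \emph{round} $n$, and call $t-nL$ the
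\emph{phase} of a moment $t$ relative to this round. For $n\ge1$, let $c_n$ be the moment
of the $n$-th inhibitory tick at $V$. We call $]c_n;c_{n+1}[$ the \emph{listening
period} of round $n$. Its nominal phases run from $-160$ to $140$.

\begin{lemma}
\label{lemma1}
For admissible delays there are constants $v_j$, $w_j$, $x_j^*$, $j=1,2$, within $0.2$ of
$p_j-30$, $1$, $2$ respectively, such that the following holds almost surely.

(i) $K$ fires exactly at the moments $nL$. In a listening period, $V$ fires once if some
impulse from $S$ arrives, and not at all otherwise. It fires at the first such arrival,
or at its excitatory tick if that comes later.

(ii) For $0<y<w_j$, say that a round has an early sample $(j,y)$ if $V$ fires at phase
$v_j+y$, and a late sample $(j,y)$ if $V$ fires at phase $v_j+\delta+y$. Define offsets
$(x_1,x_2)$, initially equal to $(x_1^*,x_2^*)$, by the following rule. A sample $(j,y)$ is a
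record if $y<x_j$. A late record replaces $x_j$ with $y$. An early record restores both
offsets to $(x_1^*,x_2^*)$. Nothing else changes them.

Then $Z$ fires once in each round with an early record, and never otherwise. $G$ fires
eight times in a round with a record, and nine times in any other round. The phases of
these firings depend only on the offsets at the start of the round and on its sample.

(iii) All ISIs of $G$ lie in $[12;88]$.
\end{lemma}
The proof is in \ref{app1}. The four sample windows begin near the phases 0, 30, 100
and 130. They are disjoint and lie in the listening period, so a round has at most one
sample.

Theorem~\ref{theo1} is then obtained in three steps.
\begin{itemize}
\item \emph{Step 1.} Find the law of the samples, and cut the spike trains into
independent epochs.
\item \emph{Step 2.} Find the tail of the epoch duration.
\item \emph{Step 3.} Convert this tail into the variance of spike counts and of sums of ISIs.
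\end{itemize}
Theorem~\ref{theo2} is proved separately in Section~\ref{sec:forget}.

\subsection{Probability density of the samples}
\label{sec:samples}

Call round $n\ge1$ \emph{free} if the line $S\to V$ is empty at the moment $c_n$. If the
round is not free, an impulse reaches $V$ by the moment $c_n+d$, whose nominal phase is
$-5$. By Lemma~\ref{lemma1}(i), such a round has no sample.

In a free round, the first impulse reaches $V$ at $c_n+d$ plus an exponential time of
rate $\lambda$. This time is independent of the input before $c_n$. The densities of an
early and of a late sample $(j,y)$ are therefore
\begin{equation}
\label{dens}
\lambda\rme^{-\lambda(b_j+y)}\qquad\text{and}\qquad
\lambda\rme^{-\lambda(b_j+\delta+y)},\qquad 0<y<w_j,
\end{equation}
with constants $b_1\approx5$ and $b_2\approx105$. Their ratio depends on neither $j$ nor $y$.
Given the past and given $(j,y)$, a sample is thus early with probability
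\begin{equation}
\label{q}
q=\frac{1}{1+\rme^{-\lambda\delta}}\in\,]\tfrac12;1[.
\end{equation}
A free round has a sample for token $j$ with probability
$$
\pi_j=\rme^{-\lambda b_j}(1+\rme^{-\lambda\delta})(1-\rme^{-\lambda w_j})>0.
$$

Cut the sequence of rounds into blocks, starting a new block at each free round. By the
strong Markov property of the Poisson stream, the pairs (sample, block length) are
independent and identically distributed. Round $n+1$ is certainly free if there is no
input in $]c_{n+1}-d;c_{n+1}]$. Since $d<L$, the number $D$ of rounds in a block satisfies
\begin{equation}
\label{Dtail}
\Prob(D>k)\le(1-\rme^{-\lambda d})^k.
\end{equation}

Let the first \emph{epoch} start with the first free round. Let each further epoch
start with the first free round after a round in which $Z$ fires. Every epoch starts
with offsets $(x_1^*,x_2^*)$, consists of whole blocks, and contains one spike of $Z$.
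By Lemma~\ref{lemma1}(ii), the epochs, together with the spikes of $G$ and $Z$ in them,
are independent and identically distributed. The next section shows that they are finite.

\subsection{Distribution of the epoch duration}
\label{sec:epoch}

Let $\nu$ be the number of blocks in an epoch. Until a reset occurs, $x_j$ is the
minimum of $x_j^*$ and the samples for token $j$. Since $w_j<x_j^*$, the first such
sample is always a record.

For independent variables with a common continuous distribution, the events ``the
$i$-th is the smallest of the first $i$'' are independent and have probabilities $1/i$
\cite{Renyi}. Each record is early with probability $q$, independently of the values.
Hence $k$ successive samples for one token contain no early record with probability
\begin{equation}
\label{sibuya}
u(k)=\prod_{i=1}^{k}\Big(1-\frac qi\Big)
=\frac{\Gamma(k+1-q)}{\Gamma(1-q)\,k!}\sim\frac{k^{-q}}{\Gamma(1-q)}.
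\end{equation}
This is the tail of the Sibuya distribution \cite{Sibuya}.

Let $k_j$ be the number of samples for token $j$ in $m$ successive free rounds. Given
which token each sample belongs to, the two sequences of samples are independent.
Therefore
$$
\Prob(\nu>m)=\E\,[u(k_1)u(k_2)].
$$
The variable $k_j$ is binomial with parameters $m$ and $\pi_j$. For each $\varepsilon>0$,
it lies between $(1-\varepsilon)\pi_jm$ and $(1+\varepsilon)\pi_jm$ outside an event of
exponentially small probability. Since $u$ is decreasing and bounded by 1, we obtain
\begin{equation}
\label{nutail}
\Prob(\nu>m)\sim\frac{(\pi_1\pi_2)^{-q}}{\Gamma(1-q)^2}\;m^{-\gamma},
\qquad \gamma=2q.
\end{equation}

The duration of the epoch is $X=Y_\nu$, where $Y_m=L(D_1+\dots+D_m)$ and the $D_i$ are the
successive block lengths. Put $\ell=L\,\E D$ and
$m_\pm=\lfloor(1\pm\varepsilon)t/\ell\rfloor$. Whatever the dependence between $\nu$ and
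the $D_i$,
$$
\Prob(\nu>m_+)-\Prob(Y_{m_+}\le t)\le\Prob(X>t)\le\Prob(\nu>m_-)+\Prob(Y_{m_-}>t).
$$
By (\ref{Dtail}) and the Chernoff bound, both terms containing $Y$ are exponentially
small in $t$. Letting $t\to\infty$ and then $\varepsilon\to0$ gives
\begin{equation}
\label{tail}
\Prob(X>t)\sim B\,t^{-\gamma},\qquad
B=\frac{\ell^{\gamma}\,(\pi_1\pi_2)^{-q}}{\Gamma(1-q)^2}.
\end{equation}

By (\ref{q}), $1<\gamma<2$ and $2-\gamma=\alpha$. In particular, $\mu=\E X$ is finite.
This is the reason for using two memory tokens: one token would give the exponent $q<1$.

A process made of independent identically distributed cycles of finite mean duration,
preceded by a finite initial segment, has a stationary regime in the sense of
Definition~\ref{def}. In that regime the starting moments of the cycles form a
stationary renewal process. This includes lattice durations, see
\cite[Ch.~10]{Thorisson}. The first assertion of Theorem~\ref{theo1} follows.

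\subsection{Fano factors}
\label{sec:fano}

Let $\cN_*(T)$ count the epochs which start in $]0;T]$ in the stationary regime. The
passage from (\ref{tail}) to the variance of $\cN_*$ is classical \cite{Teugels}, and we
include the short calculation. Let $U(s)$ be the renewal function of $X$, with the
renewal at zero counted. Then \cite[Ch.~4]{Daley}
\begin{equation}
\label{varren}
\Var\cN_*(T)=\frac2\mu\int_0^T\Big(U(s)-\frac s\mu\Big)\rmd s-\frac T\mu.
\end{equation}
The integrand is nonnegative by Wald's identity. For $\varphi(z)=\E\,\rme^{-zX}$,
relation (\ref{tail}) gives, as $z\to0+$,
$$
\mu z-(1-\varphi(z))=z\int_0^\infty(1-\rme^{-zt})\,\Prob(X>t)\,\rmd t
\sim\frac{B\,\Gamma(2-\gamma)}{\gamma-1}\,z^{\gamma}.
$$
Consequently,
$$
\int_0^\infty\rme^{-zs}\Big(U(s)-\frac s\mu\Big)\rmd s
=\frac1{z(1-\varphi(z))}-\frac1{\mu z^2}
\sim\frac{B\,\Gamma(2-\gamma)}{(\gamma-1)\mu^2}\,z^{\gamma-3}.
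$$
Karamata's theorem \cite[XIII.5]{Feller} says that if a nonnegative function has Laplace
transform $\sim Az^{-a}$ at zero, with $a>0$, then its integral over $[0;T]$ is
$\sim AT^a/\Gamma(1+a)$. Taking $a=3-\gamma=1+\alpha$, we find
\begin{equation}
\label{varstar}
\Var\cN_*(T)\sim C_*T^{1+\alpha},\qquad
C_*=\frac{2B}{\mu^3(\gamma-1)(2-\gamma)(3-\gamma)}.
\end{equation}
The spikes of $Z$ alternate with the starts of epochs, so $|\cN_Z(T)-\cN_*(T)|\le1$.
This proves (\ref{fano}) for $Z$, with $C_Z=\mu C_*$.

To treat $G$, return to the net started at time 0. By (\ref{q}), the variables
$$
\mathbf 1\{\text{round $n$ has an early record}\}-q\,\mathbf 1\{\text{round $n$ has a record}\}
$$
are bounded martingale differences. By Lemma~\ref{lemma1}(ii), the spike counts in any
window of length $T\ge1$ therefore satisfy
\begin{equation}
\label{GZ}
\cN_G=\frac{9T}{L}-\frac{\cN_Z}{q}+\xi,\qquad \E\,\xi^2\le\text{const}\cdot T.
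\end{equation}
The constant does not depend on the position of the window. For fixed $T$ the counts are
bounded, so (\ref{GZ}) passes to the stationary regime. It shows that the firing rate
of $G$ is $r=9/L-1/(q\mu)$; by Lemma~\ref{lemma1}(ii), $r\ge8/L$. It also shows that the
standard deviations of $\cN_G$ and $\cN_Z/q$ differ by $O(\sqrt T)$. By (\ref{varstar}),
this difference is negligible. Hence (\ref{fano}) holds for $G$, with $C_G=C_*/(q^2r)$.

\subsection{Serial correlations of the ISIs}
\label{sec:serial}

Let $\theta_0\le0<\theta_1<\theta_2<\dots$ be the firing moments of $G$ in the
stationary regime. Put $T=n/r$, so that $\E\cN_G(T)=n$. Since all ISIs lie in $[12;88]$,
$$
12\,\big(|\cN_G(T)-n|-1\big)\le|\theta_n-T|\le88\,\big(|\cN_G(T)-n|+1\big).
$$
Also $|\theta_0|\le88$. Therefore
$$
\E(\theta_n-\theta_0-n/r)^2\asymp\Var\cN_G(n/r)\asymp n^{1+\alpha}.
$$
The ISI covering the origin is length-biased. That is, the law of
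$(\theta_1-\theta_0,\theta_2-\theta_1,\ldots)$ has density $rt_1$ with respect to the law of
$(t_1,t_2,\ldots)$. This density lies between $12r$ and $88r$, and $\E t_1=1/r$. Hence
$$
\Var(t_1+\dots+t_n)\asymp n^{1+\alpha}.
$$
The left side equals $n\Var t_1\,\big(1+2\sum_{k\le n}(1-k/n)\rho_k\big)$, which gives
(\ref{serial}). Finally, for a renewal train with bounded ISIs, the integrand in
(\ref{varren}) is bounded by Wald's identity. So the shuffled train has a bounded Fano
factor. Theorem~\ref{theo1} is proved. \qed

\subsection{Networks with noise at every neuron}
\label{sec:forget}

We now prove Theorem~\ref{theo2}. It is not enough to wait for a long gap in the input,
since an excitatory network may go on firing by itself. Instead, we let the input steer
the impulses in the lines.

Number the lines $e=1,\ldots,M$. Let $N_i$ and $\tau_i$ be the parameters of neuron $i$.
Fix $h>0$ with $(M+2)h<\Delta_{\min}$ and $h<\min_i\tau_i$.

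Call a time interval \emph{silent} if it contains no Poisson impulses. Call it
\emph{calming} if each neuron fires in it and receives no Poisson impulse in it after
that firing. Suppose that an interval has length $t\le h$ and that no line releases an
impulse in it. By (A2) and the strong Markov property, it is calming with conditional
probability, given the past, at least
\begin{equation}
\label{calm}
\prod_i\rme^{-\lambda_it}\;\Prob\big(\mathrm{Poisson}(\lambda_it)\ge N_i\big)>0.
\end{equation}
At the end of such a calming interval all neurons are at rest.

\begin{lemma}
\label{lemma2}
Under (a)--(c), there are $T_0,\varepsilon_0>0$ such that, from every initial state, the
following has probability at least $\varepsilon_0$. At time $T_0$ every line $e$ is busy,
and its time to live differs from $eh$ by less than $h/4$.
\end{lemma}
The proof is in \ref{app2}.

Assume that this event has occurred. For $e=1,\ldots,M$, take the interval of length $h$
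centred at $T_0+eh$, and require the following:
\begin{itemize}
\item its first quarter is calming;
\item its middle half is silent;
\item in its last quarter, the source $i$ of line $e$ receives exactly $N_i$ Poisson
impulses, and the other neurons receive none.
\end{itemize}
Put $T_1=T_0+(M+1)h$, and require also that $]T_1-h/2;T_1]$ be calming.

During the $e$-th interval all lines other than $e$ stay busy. Line $e$ releases its
impulse in the middle half, when all neurons are at rest. By (b), this does not fire the
source of $e$. In the last quarter the source fires and refills the line. It does so at
its Poisson impulse number $N_i-1$ if $e$ is an excitatory autapse, and at number $N_i$
otherwise. The line then stays busy until after $T_1$.

At time $T_1$, all neurons are thus at rest, and the times to live are a fixed function
of the Poisson impulses in the $M$ last quarters. Let $Q$ be the law of this state when
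the input in those quarters is conditioned on the required numbers of impulses. It does
not depend on the initial state. The input in each last quarter is independent of the
past, and every calming or silent requirement has conditional probability bounded below.
Conditioning successively, from the last interval backwards, we obtain
$\varepsilon_1>0$ such that
$$
\Prob_x(\text{the state at time $T_1$ lies in }A)\ge\varepsilon_1Q(A)
$$
for all initial states $x$ and all measurable sets $A$.

This is Doeblin's condition. It implies that there is a unique stationary distribution,
and that the total variation distance to it at time $t$ is at most
$(1-\varepsilon_1)^{\lfloor t/T_1\rfloor}$, see \cite[Ch.~16]{Meyn}.

Let $\zeta_k$ be the number of spikes of a given neuron in $]k-1;k]$. By (A1), it is at
most the number of its Poisson impulses there plus $M(1+1/\Delta_{\min})$. Hence
$\sup_x\E_x\zeta_1^2<\infty$. By the Markov property and the bound just obtained, the
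stationary covariance of $\zeta_1$ and $\zeta_k$ decays exponentially in $k$. Thus
$\Var\cN(T)=O(T)$. The firing rate is positive by (a) and (A2), so the Fano factor is
bounded. Theorem~\ref{theo2} is proved. \qed

\section{Particular cases}
\label{sec:cases}

\subsection{Power-law decay of the firing rate}

Change one entry of Table~\ref{tab}: let the nominal delay of $V\to Z$ be 60 instead of
30. As noted in \ref{app1}, this exchanges the roles of early and late records. The
derivation of (\ref{tail}) is valid for every $q\in\,]0;1[$, and now applies with $1-q$ in
place of $q$. It gives $\Prob(X>t)\sim B't^{-\alpha}$, with $B'>0$ and $\alpha$ as in
(\ref{alpha}). The mean duration of an epoch is infinite. By the renewal theorem for
such tails \cite[XIV.3]{Feller}, the net started at time 0 satisfies
$$
\E\,\cN_Z(T)\sim\frac{T^{\alpha}}{B'\,\Gamma(1-\alpha)\Gamma(1+\alpha)}.
$$
So $Z$ never stops firing, but its mean rate over $[0;T]$ decays as $T^{\alpha-1}$. This is
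power-law adaptation to a constant stimulus, in a net none of whose elements adapts.

\subsection{Networks which never forget}

Neither (b) nor (c) can simply be dropped from Theorem~\ref{theo2}. Take one neuron of
threshold 1 with an excitatory autapse. Or take one neuron of threshold 2 with two
excitatory autapses of equal delay, filled at the same moment. In both cases every release
fires the neuron and the lines are refilled at once, whatever the Poisson input does.
The initial phase is kept forever.

For one neuron with one inhibitory autapse, (b) and (c) hold automatically.
Theorem~\ref{theo2} therefore covers the system of \cite{KV} with any threshold and
any delay.

\section{Conclusions and discussion}
\label{sec:disc}

Delayed feedback was proposed in \cite{KV} as a source of the memory seen in spike
trains. Theorem~\ref{theo1} shows that it can produce the long-range form of this memory:
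a power-law Fano factor, non-summable serial correlations, and the loss of both under
shuffling. In particular, the ISIs of $G$ are not a function of any uniformly ergodic
Markov chain, whatever hidden variables it has, since their correlations would then
decay exponentially. The long time scales come from small phase differences between
circulating impulses. An offset $x$ survives for a time of order $1/x$.

Theorem~\ref{theo2} shows that non-Markovian behavior does not by itself imply long memory.
The single neuron of \cite{KV} has no finite Markov order, yet its Fano factor is bounded.
The theorem also justifies, for all networks satisfying (a)--(c), the assumption
made in \cite{KV} that initial conditions are eventually forgotten.

The ring net is a designed circuit, and we do not claim that it exists in a sensory
pathway. Its power law survives small static changes of all delays, any change of
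$\lambda$, and any choice of neurons allowed in Sections~\ref{sec:neuron} and
\ref{sec:net}. The proof does require that the delays stay constant from spike to spike
and that no impulse be lost in transit. Both theorems are asymptotic, and we have not
optimized their constants. It remains open over how many decades the power law persists
under weak jitter, and whether the same mechanism arises in randomly wired networks.

\appendix

\section{Proof of Lemma \ref{lemma1}}
\label{app1}

We quote nominal times. Apart from an offset or a sample value, each phase used below is
a signed sum of fewer than 20 delays, so its true value is within $0.2$ of the nominal
one. Every comparison which we decide from nominal values has a margin of at least 1.
The remaining comparisons are made exactly, through the definitions of $w_j$, $x_j^*$ and
the offsets. We discard the null event on which an impulse timed by a Poisson input
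coincides with a tick, with the edge of a window, or with a token timed by another
input.

The proof is by induction along the successive passages of tokens through $G$. The
hypothesis is that, so far, $K$ has fired exactly at the moments $nL$, and that the ring
has carried just the three tokens, token $j$ reaching $G$ at a nominal phase in
$[p_j;p_j+2]$. The initial state starts this pattern. When a passage of token $j$ is
discussed, times are counted from the phase $p_j$.

\emph{Neuron $V$.} Arrivals from $S$ are at least $d$ apart, and $2d>L$. Between two
inhibitory ticks, $V$ therefore receives one excitatory tick and at most two other
impulses. It fires at the second impulse, if there is one, and cannot fire again. This is
the statement about $V$ in (i). Each firing occurs at an arrival or about one unit after
it at most, so firings of $V$ are more than 153 apart. The lines leaving $V$ are thus
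always empty when it fires.

\emph{Neuron $W$.} Impulses from $V$ reach $W$ at least 30 apart, and inhibitory ticks
come at most 25 apart. Between two inhibitory ticks, $W$ thus receives at most one impulse
from $V$. It can therefore fire only between the times 3 and 11 of a passage with
$j=1,2$, where it also receives the ticks 4, 5 and 6.

Its first firing there occurs in $[4;5]$ and reaches $G$ in $[9;10]$. A second firing
requires an impulse from $V$. If that impulse precedes the tick 6, the second firing
occurs at this tick and finds $W\to G$ busy. Otherwise the first firing is at the tick 5,
and the second one is at the arrival from $V$. The second spike then enters $W\to G$
exactly when this arrival follows the release at time 10.

Let $o_j$ be the true phase of the tick $p_j+5$ at $W$ plus $\Delta_{WG}$. Let $o_j+w_j$ be
the true phase of the inhibitory tick $p_j+11$. Let $v_j$ be $o_j$ minus the longer delay
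from $V$ to $W$, and put $a_j=o_j+\Delta_{WG}\approx p_j+15$. We have shown that $G$
receives a second impulse from $W$ exactly when the round has a sample $(j,y)$. This
impulse arrives at phase $a_j+y$, whether the sample is early or late.

\emph{First firing of $G$.} For $j=1,2$, say that token $j$ has position $x$ if it
reaches $G$ at phase $a_j-\Delta_{GG}+x$. Define $x_j^*$ as the position at which it
coincides with the tick $p_j+2$. Inductively, $0<x\le x_j^*$.

$G$ is cleared at time $-20$. It then receives the tick $-15$, the token, and the tick 2.
Normally it fires on the token. If an inhibitory impulse from $Z$ or $R$ arrives at time
$-10$, the first tick is erased and $G$ fires on the tick 2. In that case we replace $x$
with $x_j^*$. In both cases the spike enters the empty autapse and returns at phase
$a_j+x$. Any impulse left in $G$ is erased at time 5.

\emph{Second and third firings of $G$.} The first impulse from $W$ arrives in $[9;10]$.
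There are then two possibilities.
\begin{itemize}
\item There is a sample $(j,y)$ with $y<x$. Then $G$ fires at phase $a_j+y$, while the
autapse is still busy. The autapse impulse arrives afterwards, causes no firing, and is
erased at time 20. The autapse stays empty, and the tick 25 alone cannot fire $G$.
\item There is no such sample. Then $G$ fires at phase $a_j+x$ on the autapse impulse, and
the autapse is refilled. A later impulse from $W$, if any, is erased at time 20. The tick
25 and the autapse impulse at time $30+x$ cause a third firing. The autapse returns one
more impulse at time $45+x$, which causes no firing.
\end{itemize}
In both cases $G$ is cleared at time 80, with its autapse empty. This is time $-20$ of the
next passage.

For token 3, the ticks $-5$, 10 and 25 lead in the same way to firings at times 0, 15 and 30.
An inhibitory impulse at time $-10$ finds $G$ at rest and has no effect.

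\emph{The ring and the clock.} The second firing of a passage occurs in $[15;17]$ and
occupies $G\to H_1$ until a time in $[110;112]$. The line is thus busy at the third firing
and at the first firing of the next passage, which occurs in $[100;102]$. It is empty at
the next second firing, which occurs in $[115;117]$. So exactly the second firings
travel on. They are at least 98 apart, and the other two lines of delay 95 accept all of
them.

A second firing at phase $a_j+x'$ returns to $G$ after exactly $L-\Delta_{GG}$. Token $j$
therefore has position exactly $x'$ in the next round. In the same way, token 3 has period
exactly $L$. It fires $H_1$ at phase $L-\Delta_{H_1K}\approx40$ and occupies $H_1\to K$
until the end of the round. This blocks tokens 1 and 2, which fire $H_1$ near the phases
140 and 240. Hence $K$ next fires exactly at $(n+1)L$. All its lines are empty by then,
since their delays are less than $L$.

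\emph{Neuron $Z$.} Spikes of $G$ are at least 13 apart, so each of them inhibits $Z$ five
units later. The second firing of a passage clears $Z$ by time 22. For $j=1,2$, neuron $Z$
then receives the ticks 25 and 40. It fires at time 40 unless it is inhibited between
them. A third firing of $G$ inhibits it in $[35;37]$. So $Z$ can fire only after a sample
with $y<x$.

If this sample is late, $V$ has fired at time $y$ and inhibits $Z$ at time $30+y$. If it
is early, $V$ has fired at time $y-30$, and its inhibition arrives at time $y$, too soon
to matter. Other firings of $V$ are too far away. Hence $Z$ fires exactly on early samples
with $y<x$. If the delay of $V\to Z$ is 60, the two arrival times become $60+y$ and
$30+y$, so the roles of early and late samples are exchanged.

\emph{The reset.} $Z$ fires at most once per round, at phase 70 or 170. Its spikes are
thus at least 200 apart, and the lines from $Z$ and $R$ accept all of them. A spike of $Z$
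inhibits $G$ after 50, 150 and 250 units. These are the times $-10$ of the next three
passages.

After an early record for token 2, both memory tokens are therefore reset in the next
round, before they meet a sample. After an early record for token 1, token 2 is reset in
the current round, in which it has no sample, and token 1 is reset in the next round. In
all cases the position with which a token meets a sample equals the offset defined in
(ii). The description of the firings above now gives (ii).

Finally, the nominal ISIs of $G$ lie in $[13;15]$, $[68;72]$ or $[83;87]$. This
gives (iii). \qed

\section{Proof of Lemma \ref{lemma2}}
\label{app2}

By (c), we can choose $\eta>0$ such that $8\eta<\Delta_{\min}$ and
\begin{equation}
\label{eta}
|k\Delta_e-l\Delta_f|>8\eta\qquad\text{for }e\ne f,\quad 1\le k<M,\quad l\in\mathbb Z.
\end{equation}
Put $k_0=\lceil\Delta_{\max}/\eta\rceil$ and $T_0=Mk_0(M+3)\Delta_{\max}$. We first
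construct an ideal schedule of releases, and then make the network follow it.

\emph{The ideal schedule.} Let $s_e$ be the initial time to live of line $e$, or 0 if the
line is empty. In the schedule, line $e$ is first released at $s_e$. It is refilled
immediately after each release, except at certain releases $s$, where it \emph{pauses}
and is refilled at $s+\sigma$ with $0\le\sigma\le\eta$.

Choose $\sigma_e\in[0;\Delta_e[$ with $s_e+\sigma_e\equiv T_0+eh \pmod{\Delta_e}$. Divide
$[0;T_0]$ into $Mk_0$ slots of length $(M+3)\Delta_{\max}$, and assign $k_0$ slots to each
line. We treat the slots in order of time. In each slot assigned to $e$ we place one pause
of $e$, of length $\sigma_e/k_0$, as follows.

Consider the first $M$ releases of $e$ which come later than $\Delta_{\max}$ after the
beginning of the slot. They all come at least $2\Delta_{\max}$ before its end. Within the
slot, the releases of any other line $f$ form a progression with step $\Delta_f$. By
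(\ref{eta}), at most one of our $M$ releases is within $4\eta$ of this progression. There
are only $M-1$ other lines. So one of the $M$ releases is farther than $4\eta$ from all
other releases, and we put the pause there.

The pauses of line $e$ add up to $\sigma_e$. It is therefore released at $T_0+eh$, and its
preceding release comes before $T_0-2h$.

\emph{The required input.} Divide $[0;T_0]$ into equal cells of length $\kappa$, so small that
$$
\omega:=2\kappa\,(T_0/\Delta_{\min}+2)<\tfrac14\min(\eta,h).
$$
For each pause $(s,\sigma)$, call the cells contained in $[s-\eta;s+\sigma]$ special.
Require the first of them to be calming and the others to be silent. Require every
remaining cell to be \emph{loud}. This means that each neuron $i$ receives at least $N_i$
Poisson impulses in each of the $M+1$ equal parts of the cell. A line releases at most one
impulse per cell, so one of these parts contains no release. By (A2), every neuron fires in
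every loud cell.

\emph{Following the schedule.} We claim that, under these requirements, the $k$-th
refilling of each line differs from the scheduled one by at most $2\kappa k$. Up to time
$T_0$, this bound is at most $\omega$. We use induction in the order of time. A release has
the same error as the preceding refilling, and the first release has no error.

A release without a pause is scheduled farther than $4\eta$ from every pause, and before
$T_0-2h$. The first whole cell after the true release is therefore loud. The line is
refilled within $2\kappa$, as required.

Now let line $e$ have a pause $(s,\sigma)$, and let $s'$ be the true moment of release.
Then $|s'-s|\le\omega$, and no other line releases an impulse in $[s-\eta;s+\eta]$. The
calming cell ends by the moment $s-\eta+2\kappa<s'$, and leaves all neurons at rest. Let
$t^*\in\,]s+\sigma-\kappa;s+\sigma]$ be the end of the last special cell. Until $t^*$, the
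source of $e$ receives no further impulse, except possibly the one from $e$ itself. By (b),
it does not fire. Loud cells follow, so the line is refilled between $\max(s',t^*)$ and
$\max(s',t^*)+2\kappa$. This differs from $s+\sigma$ by at most $|s'-s|+2\kappa$, which
proves the claim.

At time $T_0$, every line $e$ is therefore busy, with time to live within $\omega<h/4$ of
$eh$. Given that the earlier requirements are met, each cell meets its own with conditional
probability at least some $\varepsilon_2>0$ independent of the initial state. For calming
cells this is (\ref{calm}), and for silent and loud cells it is immediate. The lemma
follows with $\varepsilon_0=\varepsilon_2^{\,T_0/\kappa}$. \qed

\end{document}
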